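# A Short Proof of Robustness and Discrimination for R3Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the R3Net architecture of Venkitaraman, Javid and Chatterjee, in which each block applies a random matrix, a sign splitter and rectified linear units (ReLU). We give a short proof of their theorem that the distance between two outputs is bounded above and below in terms of the distance between the inputs. Earlier proofs sort the coordinates by sign and compute the output distance on each class. We obtain both bounds from one chain of inequalities, using only that the ReLU $g$ is non-decreasing and satisfies $g(t)-g(-t)=t$. The argument gives the optimal constants and applies to every activation function with these two properties.

## I. Introduction

Neural networks can respond strongly to very small changes of their input [1]. It is therefore useful to have architectures that limit the growth of a perturbation while keeping different inputs apart. Random weights are attractive in such designs because they need no training [2]. Venkitaraman, Javid and Chatterjee [3] combined random weights with a sign splitter and ReLUs, and called the result R3Net. The splitter followed by ReLUs is also known as the concatenated ReLU [4]. The main result of [3], its Theorem 1, is a two-sided distance bound for a chain of such blocks, under a restricted isometry assumption on the weights.

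The work in that proof lies in the nonlinear step. The coordinates are divided according to whether two vectors agree in sign. The input and output distances are then expanded over these classes and compared. This gives a lower factor $\kappa\in(0,1]$ that depends on the two vectors. Javid et al. [5, Prop. 1] used the same classes to obtain the uniform factor $1/2$. Perugachi-Diaz et al. [6, App. A.2] proved the upper bound through four sign cases. The shortest earlier treatment that we know is that of Freeman and Haider [7, Prop. 3.3], who proved the lower bound with factor $1/2$ and its optimality. They too write the output distance as a sum over two sign classes and then estimate it class by class.

In this article, we remove both the sign classes and the distance formula built on them. The difference of two vectors entering the splitter is a sum $\mathbf u+\mathbf v$, the difference of the outputs is $(\mathbf u,-\mathbf v)$, and monotonicity gives $\langle\mathbf u,\mathbf v\rangle\ge0$. Both bounds follow at once.

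Our contribution is this shorter route. The constant $1/2$ and the individual ingredients are known. The identity $g(t)-g(-t)=t$ is the lossless flow property, which is used in [5] to prove invertibility. The inequality $\langle\mathbf u,\mathbf v\rangle\geq0$ expresses firm nonexpansiveness, a property that goes back to Moreau [8] and is studied for activation functions in [9]. The idea of deriving a lower bound from the linear part of a rectifier appears, for a continuum of phases, in Mallat et al. [10, Thm. 2.5]. Our proof invokes no result from these works.

### A. Notation

We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The $i$th entry of $\mathbf z$ is $z(i)$, and $|\mathbf z|$ is the vector of magnitudes. The ReLU is $g(t)=\max(t,0)$, and $\mathbf g$ applies it to each entry. The sign splitter is

$$\mathbf V_n=\begin{bmatrix}\mathbf I_n\\-\mathbf I_n\end{bmatrix}\in\mathbb R^{2n\times n}.$$

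A vector is $\nu$-sparse in a given basis if at most $\nu$ of its coefficients in that basis are nonzero.

## II. Robustness and Discrimination

For a network $\mathbf f$ and inputs $\mathbf x_1,\mathbf x_2$, we seek a relation

$$A\|\mathbf x_1-\mathbf x_2\|^2\le\|\mathbf f(\mathbf x_1)-\mathbf f(\mathbf x_2)\|^2\le B\|\mathbf x_1-\mathbf x_2\|^2$$

with $0<A\le B$. In the terminology of [3], the upper bound is noise robustness and the lower bound is discrimination ability. Such factors multiply when maps are composed, so we begin with one block.

## III. Single Block Analysis

A block takes $\mathbf q\in\mathbb R^m$, forms $\mathbf z=\mathbf W\mathbf q\in\mathbb R^n$, and returns $\bar{\mathbf y}=\mathbf g(\mathbf V_n\mathbf z)\in\mathbb R^{2n}$.

### A. ReLU function and the sign splitter

**Property 1.** *The functions $g(t)=\max(t,0)$ and $-g(-t)=\min(t,0)$ are non-decreasing, and their sum is $t$.*

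**Proposition 1.** *Let $\mathbf z_1,\mathbf z_2\in\mathbb R^n$ and $\bar{\mathbf y}_j=\mathbf g(\mathbf V_n\mathbf z_j)$ for $j=1,2$. Then*

$$\|\bar{\mathbf y}_1-\bar{\mathbf y}_2\|^2=\kappa\,\|\mathbf z_1-\mathbf z_2\|^2\quad\text{with}\quad\kappa=\kappa(\mathbf z_1,\mathbf z_2)\in[\tfrac12,1],\tag{1}$$

*where we set $\kappa=1$ if $\mathbf z_1=\mathbf z_2$.*

*Proof.* Let $\mathbf u=\mathbf g(\mathbf z_1)-\mathbf g(\mathbf z_2)$ and $\mathbf v=\mathbf g(-\mathbf z_2)-\mathbf g(-\mathbf z_1)$. The entries $u(i)$ and $v(i)$ are the increments, from $z_2(i)$ to $z_1(i)$, of the two functions in Property 1. Hence $\mathbf u+\mathbf v=\mathbf z_1-\mathbf z_2$ and $u(i)v(i)\ge0$ for every $i$. Thus $0\le2\langle\mathbf u,\mathbf v\rangle\le\|\mathbf u\|^2+\|\mathbf v\|^2$, that is,

$$\|\mathbf u\|^2+\|\mathbf v\|^2\;\le\;\|\mathbf u+\mathbf v\|^2\;\le\;2\left(\|\mathbf u\|^2+\|\mathbf v\|^2\right).\tag{2}$$

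Since $\bar{\mathbf y}_1-\bar{\mathbf y}_2=(\mathbf u,-\mathbf v)$, this is (1). ∎

### B. The weight matrix

We make the same hypothesis on the weights as [3, Assumption 3].

**Assumption 1** (Restricted isometry). *For a given basis, sparsity level $\nu$ and constant $\delta\in[0,1)$, all $\nu$-sparse vectors $\mathbf q_1,\mathbf q_2$ satisfy*

$$(1-\delta)\|\mathbf q_1-\mathbf q_2\|^2\le\|\mathbf W\mathbf q_1-\mathbf W\mathbf q_2\|^2\le(1+\delta)\|\mathbf q_1-\mathbf q_2\|^2.\tag{3}$$

As in [3], the randomness of $\mathbf W$ and the size $n=O(\nu\log m)$ serve only to secure (3). Remark 2 gives explicit sizes and probabilities.

## IV. Block Chain Analysis

We now connect $L$ blocks and prove Theorems 1 and 2 of [3].

**Theorem 1.** *Consider a network of the following form.*

*(a) The input is $\bar{\mathbf y}^{(0)}=\mathbf x$. For $l=1,\dots,L$,*

$$\mathbf z^{(l)}=\mathbf W^{(l)}\bar{\mathbf y}^{(l-1)},\qquad\bar{\mathbf y}^{(l)}=\mathbf g(\mathbf V_{n^{(l)}}\mathbf z^{(l)}),$$

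*where $\mathbf W^{(l)}\in\mathbb R^{n^{(l)}\times m^{(l)}}$, and $m^{(l)}=2n^{(l-1)}$ for $l\ge2$.*

*(b) The inputs to block $l$ are $\nu^{(l)}$-sparse in a fixed basis, and $\mathbf W^{(l)}$ satisfies Assumption 1 for that basis and level with constant $\delta_l$.*

*Then any two such inputs $\mathbf x_1,\mathbf x_2$ satisfy*

$$\prod_{l=1}^L\kappa_l(1-\delta_l)\,\|\mathbf x_1-\mathbf x_2\|^2\le\|\bar{\mathbf y}^{(L)}_1-\bar{\mathbf y}^{(L)}_2\|^2\le\prod_{l=1}^L(1+\delta_l)\,\|\mathbf x_1-\mathbf x_2\|^2,\tag{4}$$

*where $\kappa_l=\kappa(\mathbf z_1^{(l)},\mathbf z_2^{(l)})\in[\frac12,1]$. In particular, $\prod_l\kappa_l$ may be replaced by $2^{-L}$ for all pairs of inputs.*

*Proof.* Let $d_l=\|\bar{\mathbf y}^{(l)}_1-\bar{\mathbf y}^{(l)}_2\|^2$. By (1), $d_l=\kappa_l\|\mathbf z_1^{(l)}-\mathbf z_2^{(l)}\|^2$. Then (3) and $\kappa_l\le1$ give

$$\kappa_l(1-\delta_l)\,d_{l-1}\le d_l\le(1+\delta_l)\,d_{l-1}.$$

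Iterating from $d_0=\|\mathbf x_1-\mathbf x_2\|^2$ gives (4). ∎

**Theorem 2.** *If every $\mathbf W^{(l)}$ in (a) has orthonormal columns, then all inputs $\mathbf x_1,\mathbf x_2$ satisfy*

$$\prod_{l=1}^L\kappa_l\,\|\mathbf x_1-\mathbf x_2\|^2\le\|\bar{\mathbf y}^{(L)}_1-\bar{\mathbf y}^{(L)}_2\|^2\le\|\mathbf x_1-\mathbf x_2\|^2.$$

*Proof.* Take $\nu^{(l)}=m^{(l)}$ and $\delta_l=0$ in Theorem 1. ∎

The proofs are now complete. The following remarks discuss the constants and the hypotheses.

**Remark 1** (Comparison with the original factor). The statements in [3] ask only for a factor in $(0,1]$ that depends on $\mathbf z_1,\mathbf z_2$. The proof there makes the particular choice $\kappa'=\max(S,S')/\|\mathbf z_1-\mathbf z_2\|^2$ for $\mathbf z_1\neq\mathbf z_2$. Here, with $a_i=z_1(i)$ and $b_i=z_2(i)$,

$$S=\sum_{a_ib_i>0}(a_i-b_i)^2,\qquad S'=\sum_{a_ib_i\le0}(a_i^2+b_i^2).$$

Our theorem covers this choice too. The numbers $|u(i)|,|v(i)|$ are, in some order, $|a_i-b_i|,0$ in the first sum and $|a_i|,|b_i|$ in the second. So $S$ and $S'$ are partial sums of $\|\mathbf u\|^2+\|\mathbf v\|^2$, and $\kappa'\le\kappa$. Hence (4) is at least as strong as the bound of [3] for every pair of inputs.

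**Remark 2** (Random weights). Let $\mathbf W$ have independent entries, either all $\mathcal N(0,1/n)$ or all uniform on $\{\pm1/\sqrt n\}$. Put $c(t)=t^2/4-t^3/6$ and let $0<\epsilon<1$. By [11, Sec. 4 and Lemma 5.1], the relation

$$(1-\epsilon)\|\mathbf q\|\le\|\mathbf W\mathbf q\|\le(1+\epsilon)\|\mathbf q\|$$

holds throughout a fixed subspace of dimension $k<n$, except with probability at most $2(12/\epsilon)^ke^{-nc(\epsilon/2)}$. The lemma is stated for coordinate subspaces. It applies to any fixed subspace because its hypothesis, concentration of $\|\mathbf W\mathbf q\|^2$ for every fixed $\mathbf q$, is unchanged by a rotation of the domain.

Differences of $\nu$-sparse vectors lie in at most $m^k$ subspaces of dimension $k=\min(2\nu,m)$. For $0<\delta<1$, the choice $\epsilon=\delta/3$ gives (3), and $c(\delta/6)\ge\delta^2/162$. Now let $\delta_l,\eta\in(0,1)$. A union bound shows that all $L$ matrices satisfy Assumption 1 with probability at least $1-\eta$, provided that

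$$n^{(l)}\ge\frac{162}{\delta_l^2}\left(2\nu^{(l)}\log\frac{36\,m^{(l)}}{\delta_l}+\log\frac{2L}{\eta}\right),\qquad l=1,\dots,L.$$

For fixed $\delta_l$, $\eta$ and $L$, this is the size $O(\nu^{(l)}\log m^{(l)})$ prescribed in [3]. On this event, (4) holds for all admissible pairs at once. For $l\ge2$, the level $\nu^{(l)}=n^{(l-1)}$ is always valid in the standard basis, since $g(t)g(-t)=0$.

**Remark 3** (Tightness of the bounds). Let $n^{(l)}\ge m^{(l)}$ for all $l$. The upper bound in (4) is attained by non-negative inputs when each $\mathbf W^{(l)}$ is $\sqrt{1+\delta_l}\,\mathbf I$ padded with zero rows.

For the lower bound, note that $\mathbf u-\mathbf v=|\mathbf z_1|-|\mathbf z_2|$. So, by the equality case in (2), distinct vectors have $\kappa=1/2$ exactly when $|\mathbf z_1|=|\mathbf z_2|$. Single block examples of this kind appear in [3], [5], [7].

This can happen in every block of a chain. Use weights with orthonormal columns, so that each block preserves norms. Take $\mathbf x_2=-\mathbf x_1\neq\mathbf 0$, which gives $\kappa_1=1/2$. The two inputs to each later block have equal norms, so their sum and difference are orthogonal. Choose $\mathbf W^{(l)}$ to send the sum and the difference into two different coordinate axes. Then $|\mathbf z_1^{(l)}|=|\mathbf z_2^{(l)}|$ and $\kappa_l=1/2$. After scaling each $\mathbf W^{(l)}$ by $\sqrt{1-\delta_l}$, the network attains the lower factor $2^{-L}\prod_l(1-\delta_l)$.

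**Remark 4** (Other activation functions). The proofs of Proposition 1 and of both theorems apply unchanged to any non-decreasing $g$ with $g(t)-g(-t)=t$. Examples are the softplus $\log(1+e^t)$ and the normalized leaky ReLU $\max(t,\alpha t)/(1+\alpha)$ with $0\le\alpha\le1$. Their outputs need not be sparse, so one takes $\nu^{(l)}=m^{(l)}$ for $l\ge2$ in Theorem 1.

## V. Conclusion

The sign splitter and the ReLU write the identity function as a sum of two non-decreasing functions and record the two terms separately. This fact alone keeps the ratio of squared distances between $1/2$ and $1$. Together with the restricted isometry assumption, it proves the robustness and discrimination theorem for R3Net, with constants that are optimal under that assumption at every depth.
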